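# Exact Efficiency Bound for Non-interactive Locally Private Quantile Regression: Its Attainment and the Limitation of One-bit Submission

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ono, Minami and Hino (2022) proposed a non-interactive one-bit protocol for regression under local differential privacy (LDP). In their quantile regression example, its Fisher information falls short of the known upper bound by a factor that diverges as the noise shrinks. We determine exactly how much of this gap can be closed without interaction. In the asymmetric Laplace model with a parameter range that is wide relative to the noise, we find the optimal asymptotic covariance among all non-interactive protocols, with arbitrary outputs, at every quantile level and every privacy level. It is attained by a mechanism whose density is a rectangular wave. The best one-bit protocol is strictly worse at every privacy level, although one bit is optimal when a second round is allowed. We also obtain the order of the loss with $K$ output symbols, and the exact bound for a private categorical explanatory variable.

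## 1 INTRODUCTION

Under LDP, each user randomizes her record before the curator sees it. The most informative randomization usually depends on the unknown parameter. Efficient protocols therefore estimate the parameter first and query the remaining users afterwards, which makes those users wait.

Ono et al. (2022) removed this wait. Their users truncate the objective variable to an interval $[c_{\rm l},c_{\rm u}]$ and submit one randomized bit, and the resulting quasi-MLE is asymptotically normal. Their main example is $\alpha$-quantile regression with the asymmetric Laplace likelihood of scale $\sigma$. For a correct model and small $\sigma$, they observe that their Fisher information is below the bound of Barnes et al. (2020) by a factor of order $\sigma^2/\alpha(1-\alpha)$. They leave open the choice of the interval and of the mechanism, and give no such comparison for private explanatory variables.

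The loss could come from the truncation, from the single bit, or from the lack of interaction. We compute the cost of each. Table 1 summarizes the result.

**Table 1.** The best asymptotic covariance that can be guaranteed over a wide parameter range is $\sigma^2\mathbb E[\mathbf{XX}^\top]^{-1}$ divided by the listed constant ($\mathbf X$ public). The last three columns show the constant divided by $J_{\rm int}$ for the median.

| Protocols | Rounds | Constant | $\epsilon\to0$ | $\epsilon=5$ | $\epsilon\to\infty$ |
|---|---|---|---|---|---|
| Truncated bit flip, any interval | 1 | $0$ | 0 | 0 | 0 |
| All one-bit protocols | 1 | $J_2$ | 0.213 | $\le0.238$ | 0.238 |
| All protocols | 1 | $J$ | 0.213 | $\ge0.64$ | 1 |
| All protocols (one bit suffices) | 2 | $J_{\rm int}$ | 1 | 1 | 1 |

We make three contributions.

1. We prove a finite-sample lower bound for every non-interactive protocol and match its leading constant with an asymptotically normal estimator. The constant $J$ is the maximum of an explicit integral over two real parameters.
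2. We find the exact one-bit constant $J_2$ and prove that $J_2<J$ for all $\alpha$ and $\epsilon$. With $K$ symbols and $\epsilon\ge1$, the smallest possible fraction of information lost is of order $K^{-1}\log K+\sqrt\epsilon\,e^{-\epsilon/2}$. One interactive bit loses only a fraction of order $e^{-\epsilon}$.
3. We obtain the exact bound at every $\epsilon$ when a categorical explanatory variable must also be protected.

The closest work on private efficiency maximizes the Fisher information at a single parameter value. Steinberger (2024) showed that this maximum is the efficiency bound for a scalar parameter under sequential interaction, and attained it in two rounds. Duchi and Ruan (2024), Kalinin and Steinberger (2024) and Amorino and Gloter (2025, 2026) study related local problems, and Liu and Hu (2026) treat interactive quantile regression. A non-interactive mechanism must serve all parameter values at once. Exact constants are known in that setting for discrete distributions (Ye and Barg, 2019), but we know of none published for a continuous location or regression model.

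Without privacy, Kipnis and Duchi (2022) and Kumar and Vatedka (2025) separated adaptive from non-adaptive one-bit location estimation, without identifying the best constant over all non-adaptive encoders. Periodic encoders are a known tool (Boufounos, 2012) and give optimal or near-optimal orders for mean estimation (Joseph et al., 2019; Cai and Wei, 2024; Miao, 2026; Lau and Scarlett, 2026). Our mechanism is the square wave mechanism of Li et al. (2020) wrapped around a circle, and is a staircase mechanism in the sense of Kairouz et al. (2016). What is new is its exact optimality. The proof combines a speed comparison in the spirit of Kolmogorov (1939) with the cycle removal used in rainflow counting (Matsuishi and Endo, 1968). We pass from information to risk by the van Trees inequality, as Kipnis and Duchi do.

Section 2 fixes the setting. Section 3 states the protocols and bounds. Sections 4 and 5 evaluate the constants, and Section 6 concludes. The proofs are in Appendix A.

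## 2 PRELIMINARIES

Fix $\alpha\in(0,1)$ and $\epsilon\in(0,\infty)$, and write
$$\bar\alpha=1-\alpha,\qquad \gamma=\alpha\bar\alpha,\qquad \tau=\frac{e^\epsilon-1}{e^\epsilon+1}.$$
The mean of a periodic function over one period is denoted by $\langle\cdot\rangle$.

### 2.1 Local Differential Privacy

**Definition 1.** A channel $Q$ with a standard Borel output space is $\epsilon$-LDP if $Q(E|r)\le e^\epsilon Q(E|r')$ for all events $E$ and all records $r,r'$.

In a *non-interactive protocol*, user $i$ independently applies an $\epsilon$-LDP channel to the sensitive part of her record. The channel may depend measurably on $i$, on $n$, on a public random seed and on the public part of the record. The *bit flip* of $s\in[-1,1]$ outputs $\pm1$ with probability $(1\pm\tau s)/2$.

### 2.2 Quantile Regression

**Assumption 1.** The $n$ records are independent copies of $(\mathbf X,Y)$ with $Y=\beta^\top\mathbf X+\sigma\xi$ and $\beta\in\mathcal B=[-R,R]^d$. The noise $\xi$ is independent of $\mathbf X$ and has density
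$$f(y)=\gamma e^{-\alpha y}\ \ (y>0),\qquad f(y)=\gamma e^{\bar\alpha y}\ \ (y\le0).$$
The scale $\sigma$ and the law of $\mathbf X\in[-1,1]^d$ are known, and $\Sigma=\mathbb E[\mathbf{XX}^\top]$ is non-singular.

This is the correct-model case of Ono et al. (2022, Appendix D).

A *pattern* is a measurable function $S:\mathbb R\to[-1,1]$. Its *response* is $v(t)=\mathbb E\,S(t+\xi)$.

### 2.3 Fisher Information

For a channel $Q$ on $\mathbb R$, let $I_Q(t)$ be the Fisher information about $t$ in its output when the input is $t+\xi$. The input itself has information $\gamma$.

The score at $t$ depends only on the sign of $y-t$. Given this sign, the output follows a binary-input $\epsilon$-LDP channel. Every such channel is a post-processing of randomized response (see Steinberger, 2024, Section 2.1). The bit flip of the sign is therefore best at $t$, and
$$\max_Q I_Q(t)=J_{\rm int}:=\frac{4\gamma^2\tau^2}{1-(1-4\gamma)\tau^2}\le\gamma\tau^2.\tag{1}$$

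Let $\Pi$ be the prior with density $\prod_{m=1}^dR^{-1}\cos^2(\pi\beta_m/2R)$ on $\mathcal B$. Suppose an experiment has a positive likelihood that is $C^1$ in $\beta$, a bounded score, and information matrix $\mathcal I_n(\beta)$. The van Trees inequality (Gill and Levit, 1995) states that every estimator satisfies
$$\mathbb E_\Pi\,\mathbb E_\beta(\hat\beta-\beta)(\hat\beta-\beta)^\top\succeq\big(\mathbb E_\Pi\,\mathcal I_n(\beta)+\pi^2R^{-2}\mathrm I_d\big)^{-1}.\tag{2}$$

## 3 PROPOSED PROTOCOL AND LOWER BOUND

For $T>0$ and $\rho\in[0,1]$, let $s_{T,\rho}$ be the $T$-periodic pattern equal to $+1$ on the *pulse* $[0,\rho T)$ and to $-1$ on the *gap* $[\rho T,T)$. We call these patterns, together with the constant patterns, *waves*. All our exact bounds rest on the following extremal property.

**Theorem 1.** Let $w\ge0$ and $h$ be continuous functions on $[-1,1]$.

(a) Among all periodic patterns, $\langle w(v)v'^2+h(v)\rangle$ is maximized by a wave.

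(b) If $h=0$, $w$ is even, and $(1-x^2)w(x)$ is non-increasing on $[0,1]$, then it is maximized by some $s_{T,1/2}$.

See Appendix A.1 for the proof.

### 3.1 Regression with Public $\mathbf X$

In the *wave mechanism*, the user submits $Z\in[0,T)$ with density
$$\frac{1+\tau s_{T,\rho}(Y/\sigma-z)}{T\,(1+\tau(2\rho-1))}.$$
This is $\epsilon$-LDP because $(1+\tau)/(1-\tau)=e^\epsilon$. With $v$ the response of $s_{T,\rho}$, its information about $t=\beta^\top\mathbf X/\sigma$ equals, for every $t$,
$$j(T,\rho)=\frac{\tau^2}{1+\tau(2\rho-1)}\Big\langle\frac{v'^2}{1+\tau v}\Big\rangle .$$

If $\rho=1/k$, then $k$ symbols carry the same information. The curator supplies a uniform $U\in[0,T)$, and the user submits $z\in\{0,\dots,k-1\}$ with probability proportional to $1+\tau s_{T,1/k}(Y/\sigma-U-zT/k)$. For $k=2$, this is the bit flip of the parity of $\lfloor2(Y/\sigma-U)/T\rfloor$. We define
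$$J=\max_{T,\rho}j(T,\rho),\qquad J_2=\max_Tj(T,1/2).$$

A channel can exceed $J$ near one point, but not by a fixed amount on average over a long interval.

**Lemma 1.** For every $\epsilon$-LDP channel $Q$, every $t_0$ and every $W>0$,
$$\int_{t_0}^{t_0+W}I_Q(t)\,dt\le J_*W+\frac{9\tau^2}{\gamma}\tag{3}$$
holds with $J_*=J$. If $Q$ has two outputs, it holds with $J_*=J_2$. If $Q$ is the bit flip of a monotone pattern, it holds with $J_*=0$.

Put
$$\eta=\frac{9d\tau^2\sigma}{\gamma R}+\frac{\pi^2\sigma^2}{nR^2}.$$

**Theorem 2.** Suppose Assumption 1 holds and all channels of a non-interactive protocol satisfy (3). Then, for every $n$, every estimator and every $\mathbf c\in\mathbb R^d$,
$$\sup_{\beta\in\mathcal B}\mathbb E_\beta\big(\mathbf c^\top(\hat\beta-\beta)\big)^2\ge\frac{\sigma^2}{n}\,\mathbf c^\top(J_*\Sigma+\eta\mathrm I_d)^{-1}\mathbf c .$$

Periodic submissions alone need not identify $\beta$. We therefore set aside $d$ groups of $\lceil n^{2/3}\rceil$ users. Group $m$ submits the bit flip of $X_m\operatorname{sgn}Y$. Let $\hat\Psi$ be the vector of group means divided by $\tau$. The pilot estimator $\tilde\beta$ minimizes $\|\Psi(b)-\hat\Psi\|$ over $\mathcal B$, where $\Psi(b)=\mathbb E_b[\mathbf X\operatorname{sgn}Y]$.

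The other $n_1$ users apply the wave mechanism or its $k$-symbol form. Let $O_i$ collect the submission and the public variables of such a user. Let $p_\beta$ be its density and $\mathcal I$ its information matrix, which does not depend on $\beta$. The curator computes the one-step MLE
$$\hat\beta_n=\tilde\beta+\mathcal I^{-1}\frac1{n_1}\sum_i\nabla\log p_{\tilde\beta}(O_i).\tag{4}$$
The pilot is used only by the curator, so all users can submit simultaneously.

**Theorem 3.** Suppose Assumption 1 holds and $0<\rho<1$. For every $\beta\in\mathcal B$,
$$\sqrt n(\hat\beta_n-\beta)\to\mathcal N\big(0_d,\ \sigma^2\Sigma^{-1}/j(T,\rho)\big),$$
and the second moments converge uniformly on $\mathcal B$.

Let $n\to\infty$ and then $R/\sigma\to\infty$. By Theorems 2 and 3, the minimax value of $n\sigma^{-2}\mathbb E\|\hat\beta-\beta\|^2$ tends to
$$\frac{\operatorname{tr}\Sigma^{-1}}{J}\ \text{ for all non-interactive protocols},\qquad\frac{\operatorname{tr}\Sigma^{-1}}{J_2}\ \text{ for the one-bit ones}.$$

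The truncated bit flip uses a monotone pattern. Its worst-case asymptotic variance is therefore larger than the optimum by a factor of order at least $R/\sigma$, even if each user has her own $[c_{\rm l},c_{\rm u}]$.

By (1), longer messages are useless once the threshold can be placed at the right point. Without interaction they always help.

**Theorem 4.** (a) $J_2<J$ for all $\alpha\in(0,1)$ and $\epsilon\in(0,\infty)$.

(b) Let $\epsilon\ge1$, $K\ge2$ and $\delta=K^{-1}\log K+\sqrt\epsilon\,e^{-\epsilon/2}$. Every $\epsilon$-LDP channel with at most $K$ outputs satisfies (3) with $J_*=\gamma(1-c_1\delta)$. Conversely, $j(T,1/k)\ge\gamma(1-C_1\delta)$ for some $T$ and some $2\le k\le K$. The constants $c_1,C_1>0$ depend only on $\alpha$.

Letting $K\to\infty$ in the proof gives $1-J/\gamma\asymp\sqrt\epsilon\,e^{-\epsilon/2}$, whereas $1-J_{\rm int}/\gamma\asymp e^{-\epsilon}$. The results of this subsection are proved in Appendix A.2.

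### 3.2 Regression with Private $\mathbf X$

Now the channel must protect the whole record. We consider the estimation of group quantiles when group membership is sensitive.

**Assumption 2.** $\mathbf X$ equals the $m$th unit vector with probability $p_m>0$, for $m=1,\dots,d$, where $\sum_mp_m=1$.

Take a tuple $\mathbf S=(S_1,\dots,S_d)$ of periodic patterns. Evaluate their responses $v_m$ at independent points, each uniform over a period, and set
$$N_m(\mathbf S)=\mathbb E\,\frac{\tau^2p_m^2v_m'^2}{1+\tau\sum_kp_kv_k},\qquad M_m(\mathbf S)=\langle S_m\rangle=\langle v_m\rangle.$$

A *balanced mixture* consists of at most $2d+1$ tuples of waves $\mathbf s^l$ and probabilities $\omega_l$ such that $\bar M=\sum_l\omega_lM_m(\mathbf s^l)$ does not depend on $m$. Let $T^l_m$ be the period of $s^l_m$, taken to be $1$ for a constant. A user in group $m$ submits $(l,\mathbf z)$, with $\mathbf z\in[0,1)^d$, from the density
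$$\omega_l\,\frac{1+\tau s^l_m(Y/\sigma-T^l_mz_m)}{1+\tau\bar M}.$$
The normalizing constant is the same in all groups, so this channel is $\epsilon$-LDP for $(\mathbf X,Y)$.

Let $\mathcal J$ be the set of vectors
$$\mathbf j=\frac{\sum_l\omega_lN(\mathbf s^l)}{1+\tau\bar M}$$
arising from balanced mixtures. It is compact and convex.

**Theorem 5.** Suppose Assumptions 1 and 2 hold. Every non-interactive protocol that protects $(\mathbf X,Y)$ and every estimator satisfy
$$\sup_{\beta\in\mathcal B}\mathbb E_\beta\|\hat\beta-\beta\|^2\ge\frac{\sigma^2}n\min_{\mathbf j\in\mathcal J}\sum_m\frac1{j_m+\eta}.$$
For each $\mathbf j\in\mathcal J$ with positive entries, the estimator (4) for the corresponding mixture satisfies
$$\sqrt n(\hat\beta_n-\beta)\to\mathcal N\big(0_d,\sigma^2\operatorname{diag}(\mathbf j)^{-1}\big),$$
with uniform convergence of second moments.

The exact minimax constant is thus $\min_{\mathcal J}\sum_m1/j_m$, the value of a finite-dimensional problem. See Appendix A.3 for the proof.

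### 3.3 Remark and Limitation

The lower bounds apply to any misspecified or semiparametric model that contains ours. Attainment requires the correct model and known $\sigma$. Privacy requires neither.

The constants are exact in the limit $R/\sigma\to\infty$, which is the regime of the gap noted by Ono et al. At finite $R$, our asymptotic upper and lower bounds differ by a factor $1+O(\sigma/R)$, uniformly in $\epsilon$. The pilot estimator was chosen for a short proof, and it needs a large $n$ when $R/\sigma$ is large.

We do not determine the exact constant for a general $K\ge3$, or for continuous private explanatory variables.

## 4 EXAMPLE: STRONG PRIVACY

As $\epsilon\downarrow0$, the constants reduce to one elementary maximization. Define
$$J_0=\max_{L>0}\ \frac{\gamma^2}{1-2\alpha}\left(\frac{\tanh\alpha L}{\alpha L}-\frac{\tanh\bar\alpha L}{\bar\alpha L}\right),$$
where the expression is extended to $\alpha=1/2$ by continuity.

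**Corollary 1.** We have $\tau^2J_0\le J_2<J\le\tau^2J_0/(1-\tau)^2$. As $\epsilon\downarrow0$,
$$\frac{J_{\rm int}}J\to\frac{4\gamma^2}{J_0}\in\Big[4,\frac{\pi^2}2\Big],\qquad\min_{\mathcal J}\sum_m\frac1{j_m}\sim\frac1{\tau^2J_0}\sum_m\frac1{p_m^2}.$$

*Proof.* For $s_{4L,1/2}$, Parseval's identity gives
$$\langle v'^2\rangle=\sum_{k\ge1\text{ odd}}\frac8{\pi^2k^2}\cdot\frac{\gamma^2\nu_k^2}{(\alpha^2+\nu_k^2)(\bar\alpha^2+\nu_k^2)},\qquad\nu_k=\frac{\pi k}{2L}.$$
By partial fractions and $\sum_{k\text{ odd}}(r^2+\nu_k^2)^{-1}=L\tanh(rL)/(2r)$, this is the expression maximized in $J_0$. By Theorem 1(b), $J_0$ is therefore the maximum of $\langle v'^2\rangle$ over all periodic patterns.

The weights $8/(\pi^2k^2)$ sum to one. The second factor is at most $\gamma^2$, with equality at $\nu_k=\sqrt\gamma$. Hence $8\gamma^2/\pi^2\le J_0\le\gamma^2$.

For $\rho=1/2$ we have $v(t+T/2)=-v(t)$, so
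$$j(T,1/2)=\tau^2\langle v'^2/(1-\tau^2v^2)\rangle.\tag{5}$$
This gives $J_2\ge\tau^2J_0$, and $J_2<J$ is Theorem 4(a). The remaining claims hold because each denominator in $j$, $N$ and $\mathbf j$ lies in $[1-\tau,1+\tau]$, and a single tuple with all $\rho=1/2$ is balanced. ∎

Under strong privacy, removing the wait thus multiplies the required number of users by a factor between $4$ and $4.94$, whatever the quantile level. Hiding group membership multiplies the variance for group $m$ by a further $1/p_m$.

## 5 NUMERICAL EVALUATION

We evaluate the constants for $\alpha=1/2$. These rounded values are not used in any proof. With $t$ measured from the center of a pulse, the response on the pulse is
$$v(t)=1-2\,\frac{\sinh((1-\rho)T/4)}{\sinh(T/4)}\cosh(t/2).$$
On a gap, it is the negative of this expression with $\rho$ in place of $1-\rho$, and with $t$ measured from the center of the gap.

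As $\epsilon\downarrow0$,
$$J/J_{\rm int}\to\tfrac12\max_{x>0}\big(x^{-1}\tanh x-\cosh^{-2}x\big)\approx0.2129,$$
at $T=8x\approx13.1$. By (5), $J_2/J_{\rm int}$ increases with $\epsilon$, but its limit is only about $0.238$.

At $\epsilon=5$, one of the values used by Ono et al., $j(12.8,1/16)\approx0.642\,J_{\rm int}$. Four bits then give more than $2.6$ times the information of the best single bit.

## 6 CONCLUSION

We determined the efficiency bound of non-interactive LDP in the quantile regression model of Ono et al. The divergent part of their loss is due to the monotone encoding, and a periodic bit removes it. Two constant factors remain: $J/J_2$ for submitting one bit and $J_{\rm int}/J$ for not waiting. Neither can be reduced without giving up the corresponding restriction.

## References

- Amorino, C. and Gloter, A. (2025). Factorization by extremal privacy mechanisms: new insights into efficiency. arXiv:2507.21769.
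- Amorino, C. and Gloter, A. (2026). On the role of symmetry for staircase mechanisms in local differential privacy efficiency across different privacy regimes. arXiv:2603.27572.
- Barnes, L. P., Chen, W.-N. and Özgür, A. (2020). Fisher information under local differential privacy. arXiv:2005.10783.
- Boufounos, P. (2012). Universal rate-efficient scalar quantization. *IEEE Trans. Inf. Theory* 58.
- Cai, T. T. and Wei, H. (2024). Distributed Gaussian mean estimation under communication constraints. *JMLR* 25.
- Duchi, J. and Ruan, F. (2024). The right complexity measure in locally private estimation: it is not the Fisher information. *Ann. Statist.* 52.
- Gill, R. and Levit, B. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.
- Joseph, M., Kulkarni, J., Mao, J. and Wu, Z. S. (2019). Locally private Gaussian estimation. *NeurIPS*.
- Kairouz, P., Oh, S. and Viswanath, P. (2016). Extremal mechanisms for local differential privacy. *JMLR* 17.
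- Kalinin, N. and Steinberger, L. (2024). Efficient estimation of a Gaussian mean with local differential privacy. arXiv:2402.04840.
- Kipnis, A. and Duchi, J. (2022). Mean estimation from one-bit measurements. *IEEE Trans. Inf. Theory* 68.
- Kolmogorov, A. N. (1939). On inequalities between upper bounds of consecutive derivatives of an arbitrary function on an infinite interval. *Uchen. Zap. Moskov. Gos. Univ.* 30.
- Kumar, R. and Vatedka, S. (2025). One-bit distributed mean estimation with unknown variance. arXiv:2501.18502.
- Lau, I. and Scarlett, J. (2026). Non-adaptive 1-bit mean estimation: minimax rates and the sample-interval tradeoff. arXiv:2609.08564.
- Li, Z., Wang, T., Lopuhaä-Zwakenberg, M., Li, N. and Škorić, B. (2020). Estimating numerical distributions under local differential privacy. *SIGMOD*.
- Liu, Y. and Hu, Q. (2026). Locally private online quantile regression: estimation and inference. arXiv:2607.05312.
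- Matsuishi, M. and Endo, T. (1968). Fatigue of metals subjected to varying stress. *Japan Society of Mechanical Engineers*.
- Miao, Y. (2026). Universal refinement without interaction: order-optimal 1-bit mean estimation. arXiv:2607.24358.
- Ono, H., Minami, K. and Hino, H. (2022). One-bit submission for locally private quasi-MLE: its asymptotic normality and limitation. *AISTATS*; arXiv:2202.07194.
- Steinberger, L. (2024). Efficiency in local differential privacy. *Ann. Statist.* 52; arXiv:2301.10600.
- Ye, M. and Barg, A. (2019). Optimal locally private estimation under $\ell_p$ loss for $1\le p\le2$. *Electron. J. Statist.* 13.

## A MATHEMATICAL NOTES

### A.1 Proof of Theorem 1

#### A.1.1 The response equation

For a pattern $S$, let
$$A(t)=\alpha\int_0^\infty S(t+y)e^{-\alpha y}dy,\qquad B(t)=\bar\alpha\int_0^\infty S(t-y)e^{-\bar\alpha y}dy.$$
Almost everywhere, $A'=\alpha(A-S)$ and $B'=\bar\alpha(S-B)$. It follows that
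$$v=\bar\alpha A+\alpha B,\qquad v'=\gamma(A-B),$$
$$v''=\gamma(\alpha A+\bar\alpha B-S)=\gamma(v-S)+(\alpha-\bar\alpha)v'.\tag{6}$$
In particular, $|v'|,|v''|\le2\gamma\le1/2$. The homogeneous solutions of (6) are spanned by $e^{\alpha t}$ and $e^{-\bar\alpha t}$, so $v$ is its only bounded solution. If $S$ is periodic and not a.e. constant, then $|A|,|B|<1$.

For $s_{T,\rho}$, the variation of $v$ over a period is at most $4$. Also $|v'|\le T/2$, because $v'$ vanishes somewhere. Hence
$$\langle v'^2\rangle\le\min(2/T,\,T^2).\tag{7}$$
Let $\Lambda$ be the supremum of $\langle w(v)v'^2+h(v)\rangle$ over waves. The constant patterns give $\Lambda\ge\max h$. By (7) and continuity in $(T,\rho)$, this supremum is attained. So are those defining $J$ and $J_2$, and the supremum over $T$ in part (b).

#### A.1.2 Extremal cycles

Let $g(t)=\bar\alpha e^{\alpha t}+\alpha e^{-\bar\alpha t}$ and $\kappa=g'/g\in(-\bar\alpha,\alpha)$. Then $g(0)=1$, $\kappa(0)=0$ and
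$$\kappa'=(\alpha-\kappa)(\bar\alpha+\kappa)>0.$$
For $r\ge1$, define $\kappa_\pm(r)=|\kappa(t)|$, where $g(t)=r$ and $\pm t\ge0$. For $r>1$,
$$(\log\kappa_+)'(r)=\frac1r\Big(\frac\alpha{\kappa_+}-1\Big)\Big(\frac{\bar\alpha}{\kappa_+}+1\Big),$$
which is positive and decreasing. The same formula holds for $\kappa_-$ with $\alpha$ and $\bar\alpha$ exchanged. Thus $\kappa_\pm$ are strictly increasing and log-concave.

For $x\le b<1$, set
$$P_b^\pm(x)=(1-x)\,\kappa_\pm\Big(\frac{1-x}{1-b}\Big).$$
This is strictly decreasing in $x$, increasing in $b$, and zero at $x=b$.

Fix $-1<a<b<1$ and consider two solutions of (6).

- The *upper arc* $1-(1-b)g(t)$ corresponds to $S=1$. It rises through level $x$ with speed $P_b^-(x)$ and falls with speed $P_b^+(x)$.
- The *lower arc* $-1+(1+a)g(t)$ corresponds to $S=-1$. It falls with speed $P^-_{-a}(-x)$ and rises with speed $P^+_{-a}(-x)$.

Define
$$V^\pm_{a,b}(x)=\min\{P^\pm_{-a}(-x),\,P_b^\mp(x)\},\qquad a\le x\le b.$$
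For each sign, the two entries agree at exactly one level. Switching arcs at these two levels gives a periodic $C^1$ solution of (6) with one pulse and one gap per period. By uniqueness, it is the response of a wave. We call it the *cycle* $(a,b)$. It rises from $a$ to $b$ with speed $V^+_{a,b}$ and returns with speed $V^-_{a,b}$. Its period is finite, so $1/V^\pm_{a,b}$ are integrable.

Conversely, the response of $s_{T,\rho}$ with $0<\rho<1$ is a cycle. On the gap, $1+v=\bar\alpha(1+A)+\alpha(1+B)$ is a positive combination of $e^{\alpha t}$ and $e^{-\bar\alpha t}$, so $v$ is strictly convex. Likewise, $v$ is strictly concave on the pulse. Since $\langle v'\rangle=0$, the derivative vanishes exactly once inside each interval, and the two pieces are a lower and an upper arc.

A *run* of a response is an interval on which it is monotone and non-constant, with $v'=0$ at both ends. Its sign is $+$ if it rises and $-$ if it falls.

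**Lemma 2.** Let $S$ be periodic and not a.e. constant. On a run with sign $\pm$ and range $[a,b]$, we have $|v'|\le V^\pm_{a,b}(v)$.

*Proof.* Let $H=\bar\alpha\log(1+A)+\alpha\log(1+B)$. Then
$$H'=\frac{(1+S)\,v'}{(1+A)(1+B)},$$
so $H$ moves weakly in the same direction as $v$. At the low end of the run, $A=B=a$. Hence $H\ge\log(1+a)$ on the whole run.

We have $A=v+v'/\bar\alpha$ and $B=v-v'/\alpha$. For fixed $v$, the function $H$ is therefore strictly concave in $v'$, with its maximum at $v'=0$. On the lower arc, these formulas give $1+A=(1+a)e^{\alpha t}$ and $1+B=(1+a)e^{-\bar\alpha t}$, so $H=\log(1+a)$ there.

Comparing the run with the arc at the same level and in the same direction gives $|v'|\le P^\pm_{-a}(-v)$. Applying this to $-S$ gives $|v'|\le P^\mp_b(v)$. ∎

#### A.1.3 Removing cycles

Let $c\ge0$ be continuous. The function $\phi_x(V)=w(x)V-c(x)/V$ is non-decreasing in $V>0$. Put
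$$G^\pm(a,b)=\int_a^b\phi_x\big(V^\pm_{a,b}(x)\big)dx,\qquad\Gamma=G^++G^-.$$
By a change of variables, $\Gamma(a,b)$ is the integral of $w(v)v'^2-c(v)$ over one period of the cycle $(a,b)$.

For $a'\le a<b\le b'$, we claim that
$$G^\pm(a',b)+G^\pm(a,b')\le G^\pm(a,b)+G^\pm(a',b').\tag{8}$$
We compare the integrands. On $(a',a)$ we have $V^\pm_{a',b}\le V^\pm_{a',b'}$, and on $(b,b')$ we have $V^\pm_{a,b'}\le V^\pm_{a',b'}$. On $(a,b)$, the map $\phi_x$ commutes with minima, and
$$\min(y',z)+\min(y,z')\le\min(y,z)+\min(y',z')\qquad(y\le y',\ z\le z').$$
This proves (8).

**Lemma 3.** If $\Gamma(a,b)\le0$ for all $-1<a<b<1$, then $\langle w(v)v'^2-c(v)\rangle\le0$ for every periodic pattern.

*Proof.* The claim is clear for constants. Convergence of patterns in $L^1$ over a period implies uniform convergence of $v$ and $v'$, so we may assume that $S$ is a non-constant step function.

On each step, $v'$ is a combination of two exponentials. It is either identically zero or has at most one zero. One period therefore splits into an even number $2r$ of runs with alternating signs.

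Consider a run with sign $\pm$ and range $[a,b]$. Wherever $a<v<b$, Lemma 2 gives
$$w(v)v'^2-c(v)\le|v'|\,\phi_v\big(V^\pm_{a,b}(v)\big).$$
Elsewhere on the run, $v'=0$ and the left side is non-positive. The run thus contributes at most $G^\pm(a,b)$ to the integral.

It remains to show that these terms have a non-positive sum along any cyclic zigzag of $2r$ numbers in $(-1,1)$. For $r=1$, the sum is some $\Gamma(a,b)\le0$.

For $r\ge2$, choose a run whose range $[a,b]$ is shortest. Its two neighbors are distinct and have the opposite sign. Their ranges are $[a',b]$ and $[a,b']$ with $a'\le a$ and $b'\ge b$. Replace these three runs by one with range $[a',b']$. By (8), the old sum is at most the new sum plus $\Gamma(a,b)$. Induction on $r$ completes the proof. ∎

To prove Theorem 1(a), take $c=\Lambda-h\ge0$. Every cycle comes from a wave, so $\Gamma\le0$, and Lemma 3 applies.

#### A.1.4 Proof of part (b)

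Let $c$ be the constant $\max_T\langle w(v)v'^2\rangle$ over the waves $s_{T,1/2}$. By Lemma 3, it suffices to show that $\Gamma\le0$.

The identity $V^\pm_{a,b}(x)=V^\mp_{-b,-a}(-x)$ has two consequences. First, the two arcs of the cycle $(-b,b)$ have equal duration, so $\Gamma(-b,b)\le0$. Second, $\Gamma(a,b)=\Gamma(-b,-a)$, so we may assume $|a|\le b$.

If $a<0$, then (8) gives
$$2\Gamma(a,b)=\Gamma(a,b)+\Gamma(-b,-a)\le\Gamma(a,-a)+\Gamma(-b,b)\le0.$$

Now let $a\ge0$. Write $V^\pm=V^\pm_{-b,b}$ and $k_\pm(y)=\kappa_\pm(y/(1-b))$. The product $V^+V^-$ is a minimum of four products. For $0\le x<b$, the one containing $(1+x)^2$ is at least the one containing $(1-x)^2$. Therefore
$$\frac{V^+V^-}{1-x^2}=\min\Big\{k_+(1+x)k_+(1-x),\ \ k_-(1+x)k_-(1-x),\ \ \frac{1-x}{1+x}k_+(1-x)k_-(1-x)\Big\}.$$
The first two entries are non-increasing by log-concavity, and the third by monotonicity. Hence the even function $wV^+V^-$ is non-increasing on $[0,b)$.

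The integrand of $\Gamma(-b,b)$ is
$$(V^++V^-)\Big(w-\frac c{V^+V^-}\Big),$$
and that of $\Gamma(a,b)$ has the same form with the smaller speeds $V^\pm_{a,b}$.

Suppose that $\Gamma(a,b)>0$. Then $wV^+V^->c$ somewhere in $(a,b)$, and hence everywhere on $[-a,a]$. Splitting the integral at $\pm a$ gives
$$\Gamma(-b,b)\ge\Gamma(a,b)+\Gamma(-b,-a)>0,$$
a contradiction. ∎

### A.2 For Section 3.1

#### A.2.1 Proof of Lemma 1

*Representation.* Take a jointly measurable density $q(z|y)$ with respect to $Q(\cdot|0)$. By Fubini's theorem, for almost every $z$, its essential supremum in $y$ is at most $e^\epsilon$ times its essential infimum. Absorb the midpoint of these two numbers into the dominating measure, which we call $\mu$. Then, almost everywhere,
$$q(z|y)=1+\tau S_z(y)\tag{9}$$
for patterns $S_z$. With $u_z=1+\tau v_z$, we have
$$\int u_z\,d\mu=1,\qquad I_Q=\int\frac{u_z'^2}{u_z}\,d\mu.$$

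*Periodic channels.* Suppose $Q$ is periodic in $y$. Apply Theorem 1(a) with $w=\tau^2/(1+\tau x)$ and $h=-J(1+\tau x)$. The functional is non-positive on waves, so $\langle u_z'^2/u_z\rangle\le J\langle u_z\rangle$. Integrating over $z$ gives $\langle I_Q\rangle\le J$.

If $Q$ also has two outputs, write $Q(1|y)=p+\Delta S(y)$, where $p$ is the midpoint of its range and $\Delta$ is half the length. Privacy gives $\Delta\le\tau\min(p,1-p)$. Thus $Q$ is obtained from the bit flip $Z$ of $S$ by answering $1$ with probability $p+\Delta Z/\tau$. It follows that $I_Q\le\tau^2v'^2/(1-\tau^2v^2)$. Theorem 1(b) and (5) give $\langle I_Q\rangle\le J_2$.

*Periodization.* Let $\tilde Q$ be the periodic extension of the restriction of $Q$ to $E=[t_0,t_0+W)$. It is $\epsilon$-LDP and has the same output space.

Since $|f'|\le f$, we have $|u_z'|\le u_z$. Also $|u'_z|\le\tau/2$ and $u_z\ge1-\tau$. Together these give $|u_z'|\le\zeta u_z$ with $\zeta=\min(1,3\tau/2)$, and the same holds for $\tilde u_z$.

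On the convex cone $|y|\le\zeta x$, the partial derivatives of $y^2/x$ are bounded by $\zeta^2$ and $2\zeta$. Privacy gives $|q-\tilde q|\le\tau(q+\tilde q)$, and $q=\tilde q$ on $E$. Using $|f'|\le f$ again,
$$|I_Q(t)-I_{\tilde Q}(t)|\le3\zeta\iint|q-\tilde q|\,f(y-t)\,dy\,d\mu\le9\tau^2\Pr(t+\xi\notin E).\tag{10}$$
The last probability integrates over $t\in E$ to at most $\mathbb E|\xi|=(1-2\gamma)/\gamma$. This proves the first two claims.

*Monotone patterns.* Here $I_Q=\vartheta'^2$, where $\vartheta=\arcsin(\tau v)$ is monotone and has total variation at most $\pi\tau$. By (1), $|\vartheta'|\le\tau/2$. Thus $\int_{\mathbb R}I_Q\le\pi\tau^2/2$. ∎

#### A.2.2 Proof of Theorem 2

By (9), the likelihood satisfies the conditions of (2). Given the seed and $\mathbf X_i=\mathbf x\ne0$, user $i$ contributes the information matrix
$$\sigma^{-2}I_{Q_i}(\beta^\top\mathbf x/\sigma)\,\mathbf{xx}^\top.$$

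Choose $m$ with $|x_m|=\|\mathbf x\|_\infty$, and condition on all coordinates of $\beta\sim\Pi$ except $\beta_m$. Then $\beta^\top\mathbf x/\sigma$ has a unimodal density with maximum $\sigma/(R\|\mathbf x\|_\infty)$. Apply (3) to each superlevel set of this density and integrate over the levels. This gives
$$\mathbb E_\Pi I_{Q_i}(\beta^\top\mathbf x/\sigma)\le J_*+\frac{9\tau^2\sigma}{\gamma R\|\mathbf x\|_\infty}.$$
We have $\mathbf{xx}^\top/\|\mathbf x\|_\infty\preceq d\,\mathrm I_d$. Averaging over $\mathbf X_i$ and the seed, summing over $i$, and applying (2) proves the theorem. ∎

#### A.2.3 Proof of Theorem 3

Constants in this proof do not depend on $n$ or on $\beta\in\mathcal B$. The Jacobian of $\Psi$ is
$$2\sigma^{-1}\mathbb E[f(-b^\top\mathbf X/\sigma)\mathbf{XX}^\top],$$
which is uniformly positive definite on the convex set $\mathcal B$. Hence $\|\tilde\beta-\beta\|\le C\|\hat\Psi-\Psi(\beta)\|$. Each entry of $\hat\Psi$ is an unbiased mean of bounded independent variables, so $\mathbb E\|\tilde\beta-\beta\|^4=O(n^{-4/3})$.

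The density $p_b$, taken with respect to a fixed probability measure, is bounded away from zero. Its gradient is bounded and Lipschitz in $b$ because $|v'|,|v''|\le1/2$. Therefore the score is bounded and Lipschitz, and
$$\mathbb E_\beta\nabla\log p_b=\int(p_\beta-p_b)\nabla\log p_b=\mathcal I\cdot(\beta-b)+O(\|\beta-b\|^2).\tag{11}$$

Write
$$\hat\beta_n-\beta=\mathcal I^{-1}\frac1{n_1}\sum_i\nabla\log p_\beta(O_i)+r_n.$$
The pilot is independent of the $O_i$. Given $\tilde\beta$, the remainder has mean $O(\|\tilde\beta-\beta\|^2)$ by (11), and covariance $O(\|\tilde\beta-\beta\|^2/n_1)$. Thus $\mathbb E\|r_n\|^2=O(n^{-4/3})$. Since $\mathcal I=\sigma^{-2}j(T,\rho)\Sigma$ and $n_1/n\to1$, both claims follow. ∎

If $\tilde\beta$ is broadcast and the remaining users flip $\operatorname{sgn}(Y-\tilde\beta^\top\mathbf X)$, their information at $\tilde\beta$ is $\sigma^{-2}J_{\rm int}\Sigma$. Applying (11) conditionally on $\tilde\beta$ shows that (4) then attains the two-round constant in Table 1.

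#### A.2.4 Proof of Theorem 4(a)

Fix a period $T$ attaining $J_2$, and let $F(\rho)=\langle v'^2/(1+\tau v)\rangle$ for $s_{T,\rho}$. With $f_T$ the periodization of $f$,
$$v(t)=-1+2\int_0^{\rho T}f_T(y-t)\,dy.$$
Thus $v$ and $v'$ are uniformly Lipschitz in $\rho$, and are differentiable at $\rho=1/2$ for almost every $t$. By dominated convergence, $F'(1/2)$ exists.

We will show that $F(\rho)\le F(1-\rho)$ for $\rho$ slightly above $1/2$. Then $F'(1/2)\le0$, and
$$\partial_\rho j(T,1/2)=\tau^2\big(F'(1/2)-2\tau F(1/2)\big)<0,$$
which proves the claim.

Increasing $\rho$ increases $v$ pointwise. For $\rho$ slightly above $1/2$, the response is therefore a cycle $(-s,b)$ with $0<s\le b$. Let $D=V^+_{-s,b}+V^-_{-s,b}$, extended by zero. Since $s_{T,1-\rho}$ is a shift of $-s_{T,\rho}$,
$$F(1-\rho)-F(\rho)=\frac1T\int_0^1\frac{2\tau x}{1-\tau^2x^2}\big(D(x)-D(-x)\big)dx.$$

It suffices to prove $D(x)\ge D(-x)$ for $0\le x<s$. The value $D(x)$ is the minimum of the four sums
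$$P_s^+(-x)+P_s^-(-x),\qquad P_b^+(x)+P_b^-(x),\qquad P_s^\pm(-x)+P_b^\pm(x).$$
By monotonicity, the first two are at least $P_s^+(x)+P_s^-(x)\ge D(-x)$.

For the other two, (6) gives
$$\partial_xP_b^\pm=-\frac{\gamma(1-x)}{P_b^\pm}\mp(\alpha-\bar\alpha).$$
Since $P_b^\pm\ge P_s^\pm$, the difference $P_b^\pm-P_s^\pm$ is non-decreasing in $x$. Hence
$$P_s^\pm(-x)+P_b^\pm(x)\ge P_s^\pm(x)+P_b^\pm(-x)\ge D(-x).\qquad∎$$

#### A.2.5 Proof of Theorem 4(b)

Here $c$ and $C$ denote positive constants depending only on $\alpha$. Let $\ell=1/(e^\epsilon-1)$ and $\alpha_0=\min(\alpha,\bar\alpha)$. The function $\varphi(\rho)=\rho^2\log(e^2/\rho)$ is convex on $[0,1]$.

For a periodic pattern $S$, put $\chi=(1+S)/2$, so that $\ell+\chi=(1+\tau S)/(2\tau)$. Form $A$, $B$ and $u=\bar\alpha A+\alpha B$ from $\ell+\chi$, and form $A_0$, $B_0$ from $\chi$, as in A.1.1. The identity $(\alpha A+\bar\alpha B)u-\gamma(A-B)^2=AB$ gives
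$$\langle u'^2/u\rangle=\gamma\big(\ell+\langle\chi\rangle-\mathcal L(\chi)\big),\qquad\mathcal L(\chi):=\langle AB/u\rangle.\tag{12}$$
Since $\alpha_0\max(A,B)\le u\le\max(A,B)$,
$$\ell+\langle\min(A_0,B_0)\rangle\le\mathcal L(\chi)\le\alpha_0^{-1}\big(\ell+\langle\min(A_0,B_0)\rangle\big).\tag{13}$$

*Lower bound on the loss.* For $s_{T,\rho}$, we have $\min(A_0,B_0)\ge\rho e^{-T}$ everywhere. On the middle third of the pulse, we also have $\min(A_0,B_0)\ge1-e^{-\alpha_0\rho T/3}$. Use the first bound if $T\le\frac12\log(e^2/\rho)$, and the second otherwise. In both cases,
$$\mathcal L(\chi)\ge\ell+c\,\varphi(\langle\chi\rangle).\tag{14}$$
For $c\le1/2$, this also holds for constant patterns.

Replace $\varphi$ in (14) by any of its tangent lines. By (12), the right side minus the left side is then a functional of the form in Theorem 1(a), and it is non-positive on waves. Hence (14) holds for every periodic pattern.

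Write a periodic channel with at most $K$ outputs as
$$Q(z|y)=\lambda_z(\ell+\chi_z(y)),\qquad0\le\chi_z\le1,\quad\operatorname{ess\,sup}\chi_z=1.$$
This is possible because $(1+\ell)/\ell=e^\epsilon$. Put $\omega_z=\lambda_z/\sum_{z'}\lambda_{z'}$. The probabilities sum to one, so $\sum_z\omega_z\chi_z$ is a constant $\rho$, and $\sum_z\lambda_z=1/(\ell+\rho)$. Moreover, $\rho\ge\max_z\omega_z\ge1/K$. By (12), (14) and Jensen's inequality,
$$1-\frac{\langle I_Q\rangle}\gamma\ge\frac{\ell+c\,\varphi(\rho)}{\ell+\rho}.\tag{15}$$

If $\rho\le\ell$, the right side is at least $1/2$. Otherwise, it is at least
$$\tfrac12\big(\ell/\rho+c\rho\log(e^2/\rho)\big).$$
The second term increases in $\rho$, so it is at least $cK^{-1}\log K$. Splitting at $\rho=e^{-\epsilon/2}/\sqrt\epsilon$ shows that the sum is also at least $c\sqrt\epsilon\,e^{-\epsilon/2}$. Periodization by (10) now gives (3) with $J_*=\gamma(1-c_1\delta)$.

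By (12) and (14), inequality (15) also holds with $j(T,\rho)$ in place of $\langle I_Q\rangle$, for every $\rho$. This gives the lower bound on $1-J/\gamma$ stated after the theorem.

*Upper bound on the loss.* Take $s_{T,\rho}$ with $\rho=1/k\le1/2$ and $T=(4/\alpha_0)\log k\ge1$. Everywhere, $A_0,B_0\le C\rho T$. On the gap, one of the two adjacent pulses is at distance at least $T/4$, so
$$\min(A_0,B_0)\le C\rho Te^{-\alpha_0T/4}=C\rho^2T.$$
Hence $\langle\min(A_0,B_0)\rangle\le C\rho^2T$. By (12) and (13),
$$1-\frac{j(T,1/k)}\gamma=\frac{\mathcal L(\chi)}{\ell+\rho}\le C\Big(\ell k+\frac{\log k}k\Big).$$
Choosing $k=\min\{K,\lceil\sqrt\epsilon\,e^{\epsilon/2}\rceil\}\ge2$ completes the proof. ∎

### A.3 For Section 3.2: Proof of Theorem 5

*The set $\mathcal J$.* Let $\mathcal C\subset\mathbb R^{2d}$ be the convex hull of the points $(N,M)$ of tuples of waves.

Along a subsequence of any sequence of waves, the law of $(v,v')$ converges weakly. By (7), the limit is either the law for a wave or a law supported on $\{v'=0\}$, which is a mixture of constant waves. The point $(N,M)$ is the integral of a fixed continuous function against the product of $d$ such laws. Every limit of generating points is therefore an average of generating points, and so lies in $\mathcal C$. Thus $\mathcal C$ is compact.

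By Carathéodory's theorem,
$$\mathcal J=\{N/(1+\tau\bar M):(N,\bar M\mathbf 1)\in\mathcal C\}.$$
This set is a perspective image of a compact convex set, so it is compact and convex.

*Reduction to waves.* Fix $\theta\in\mathbb R_+^d$ and $\lambda\in\mathbb R^d$. When all patterns except $S_m$ are fixed, $\theta^\top N+\lambda^\top M$ has the form $\langle w(v_m)v_m'^2+h(v_m)\rangle$. Here
$$w(x)=\mathbb E\,\frac{\theta_m\tau^2p_m^2}{1+\tau p_mx+\tau\sum_{k\ne m}p_kv_k}\ge0,$$
and the continuous function $h$ collects the other terms. By Theorem 1(a), we can replace $S_1,\dots,S_d$ by waves, one at a time, without decreasing this value.

By the separation theorem, $(N(\mathbf S),M(\mathbf S))$ therefore lies in the closed convex set
$$\mathcal D=\mathcal C-(\mathbb R^d_+\times\{0_d\})$$
for every tuple $\mathbf S$ of periodic patterns.

*Periodic channels.* Work with $Y/\sigma$ and $\mathbf t=\beta/\sigma$. As in (9), write $q(z|m,y)=1+\tau S_{z,m}(y)$. The output density and the diagonal information entries are
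$$u_z=1+\tau\sum_mp_mv_{z,m}(t_m),\qquad I_{mm}=\int\frac{(\partial_mu_z)^2}{u_z}\,d\mu.$$

Suppose that the channel has period $W_m$ in $y$ for group $m$. Let $|\mu|$ be the total mass of $\mu$, and let $(N^\circ,M^\circ)\in\mathcal D$ be the average of $(N(\mathbf S_z),M(\mathbf S_z))$ under $\mu/|\mu|$.

Each $q(\cdot|m,y)$ integrates to one, so $|\mu|(1+\tau M^\circ_m)=1$ for every $m$. The entries of $M^\circ$ are thus equal. The mean of $(I_{mm})_m$ over a period box is
$$|\mu|N^\circ=\frac{N^\circ}{1+\tau M_1^\circ}\in\mathcal J-\mathbb R_+^d.$$

*General channels.* Given a box with side lengths $W_m$, extend the channel periodically from the $m$th side for group $m$. We have $|\partial_mu_z|\le\zeta u_z$, so the argument for (10) applies. It shows that the mean of each $I_{mm}$ over the box changes by at most
$$\frac{9\tau^2}\gamma\sum_k\frac{p_k}{W_k}.$$

Under $\Pi$, the vector $\mathbf t$ has independent unimodal coordinates. Its law is therefore a mixture of uniform laws on boxes, with $\mathbb E[1/W_k]$ equal to the maximal coordinate density $\sigma/R$.

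Average over boxes, users and the seed. Since $\mathcal J-\mathbb R^d_+$ is closed and convex, there is a single $\mathbf j\in\mathcal J$ such that
$$\mathbb E_\Pi\,\mathcal I_n(\beta)_{mm}\le\frac n{\sigma^2}\Big(j_m+\frac{9\tau^2\sigma}{\gamma R}\Big)\qquad\text{for all }m.$$
The lower bound follows from (2) and the inequality $(H^{-1})_{mm}\ge1/H_{mm}$ for positive definite $H$.

*Attainment.* For a balanced mixture, the information matrix has diagonal $\mathbf j/\sigma^2$ at every $\beta$. Its off-diagonal entries vanish, because $v_m'/(1+\tau\sum_kp_kv_k)$ is the derivative of a periodic function of the $m$th phase and so has mean zero in that phase. The output density is bounded away from zero and has a bounded Lipschitz gradient. The pilot bits are $\epsilon$-LDP for the whole record. The proof of Theorem 3 therefore applies unchanged. ∎
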